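# On the Optimality of Stars and Cycles for Detecting Structure in Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are routinely tested for hidden structure by counting a few small subgraphs. Bangachev and Bresler conjectured that, for testing any stochastic block model against $G(n,1/2)$, signed counts of stars, triangles and 4-cycles are as powerful as all polynomials of constant degree. They left open what happens for sparse graphs, and for polynomials of logarithmic or higher degree. We answer both questions for arbitrary graphons whose edge probabilities are at most a constant times the null density. Let $d$ be the average degree under the null. We first show that the conjectured list of tests is complete when $d=O(\sqrt n)$, and incomplete when $d\gg\sqrt n$. We then show that stars and cycles decide whether the low-degree advantage is bounded, up to polynomial degree $o(n/d^2)$. This range is optimal when $d\to\infty$. No assumption is made on the number or sizes of the communities.

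## 1 INTRODUCTION

A basic question about an observed network is whether it has any latent structure, or could have been drawn from an Erdős–Rényi model. Efficient tests for this task are strikingly alike. Across many models they examine the degrees, the short cycles, or the leading eigenvalues. The usual evidence that nothing better exists is a lower bound against low-degree polynomials, and such bounds are mostly proved one model at a time.

Bangachev and Bresler [4] proposed a general explanation. Their Conjecture 1 states that if a constant-degree polynomial distinguishes a stochastic block model (SBM) from $G(n,1/2)$, then so does the signed count of a star, a triangle or a 4-cycle. They proved this for several classes of SBMs and pointed to two regimes beyond their methods. One is vanishing edge density, where they expected very different behavior. The other is polynomial degree of order $\log n$ or more, which is needed to capture spectral algorithms.

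In this paper we treat both regimes. The null is $G(n,p)$, with $d=np\ge1$. The alternative is any graphon bounded by a constant multiple of $p$, and it may depend on $n$ arbitrarily. This includes block models with any number of communities, as well as mixed-membership and latent space models that obey the bound.

For $d=O(\sqrt n)$, we prove that whenever a constant-degree polynomial strongly separates the hypotheses, thresholding one of five signed counts gives a test with vanishing error. For polynomials of degree $D=o(n/d^2)$, we prove that the low-degree advantage is bounded exactly when the contribution of stars and cycles is bounded. For degree-regular graphons, and for all graphons at bounded $d$, this yields an explicit necessary and sufficient condition for strong separation. A model with four communities shows that neither $\sqrt n$ nor $n/d^2$ can be improved. In particular, the conjectured list is correct for sparse graphs although it fails at density $1/2$.

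The main tool is an inequality that bounds the signed density of every connected graph, other than an edge or a triangle, by sums of squares: the densities of the 4-cycle and of even stars. It does not involve the rank of the graphon, and it gains a small factor each time the graph branches.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the inequality. Sections 5 and 6 apply it to constant and growing degree, and Section 7 shows that the ranges are sharp. Variance calculations appear in Appendix A.

## 2 RELATED WORK

Chung, Graham and Wilson [7] showed that edge and 4-cycle counts control all subgraph counts to first order. Testing requires control at the much finer scale of random fluctuations. Yu, Zadik and Zhang [17] obtained this for planted subgraphs, where stars are optimal at constant density and constant degree. They also showed that their conclusion can fail if either restriction is dropped.

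The closest work is [4]. It covers SBMs that are diagonal, have nonnegative bias, have two communities, or have community proportions bounded below. Those results hold at constant density and extend to degree $o(\log n/\log\log n)$. We impose none of these structural conditions, and we reach polynomial degree.

Another line of work proves low-degree lower bounds below the Kesten–Stigum threshold [9, 1]. Kunisky [11] treats degree-regular SBMs with a fixed number of communities and a general interaction matrix, up to degree $O(n/\log n)$. For such models Theorem 6.1 reaches degree $cn$, and it also applies to graphons of unbounded rank with unequal degrees.

On the algorithmic side, cycle counts were analyzed for block models in [16, 3]. Signed triangles were introduced for geometric graphs in [6], and general geometric kernels are studied in [10]. Our tests use these known statistics. What is new is their optimality over the whole class of alternatives.

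Our proofs adapt several existing techniques. Evaluating a graph sum as a product of operators follows Mingo and Speicher [15]. Their bound concerns matrices and contains powers of the dimension, which we replace by the 4-cycle density. Cauchy–Schwarz bounds for signed densities appear in [7, 14, 4]. Writing the advantage with two copies of the latent variables is standard [12], and conditioning to remove rare events is used in [2]. The model in Section 7 is a graph version of sparse PCA, where the corresponding trade-off between sparsity and degree was found in [8].

## 3 SIGNED COUNTS IN GRAPHON MODELS

Let $p\in[1/n,1/2]$ and $d=np$, and fix a constant $M\ge1$. Let $(\Omega,\mu)$ be a probability space, and let $W:\Omega^2\to[0,1]$ be symmetric and measurable with $W\le Mp$. Everything except $M$ may depend on $n$.

Under $\mathbb P_0$ the graph $G$ is drawn from $G(n,p)$. Under $\mathbb P_1$ we draw independent labels $x_1,\dots,x_n\sim\mu$ and include each edge $ij$ independently with probability $W(x_i,x_j)$. Finite $\Omega$ gives an SBM. A sequence of statistics $f$ **strongly separates** the hypotheses if
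$$\operatorname{Var}_0f+\operatorname{Var}_1f=o\big((\mathbb E_1f-\mathbb E_0f)^2\big).$$
The **advantage** $\mathrm{Adv}_D$ is the supremum of $\mathbb E_1f/(\mathbb E_0f^2)^{1/2}$ over nonzero polynomials of degree at most $D$. If it is bounded along a subsequence, no such polynomials strongly separate.

Define
$$\chi_{ij}=\frac{G_{ij}-p}{\sqrt{p(1-p)}},\qquad Q=\frac{W-p}{\sqrt{p(1-p)}},\qquad \nu=\sqrt n\,\mu .$$
A direct calculation gives
$$\chi_{ij}^2=1+\kappa\chi_{ij},\qquad \kappa=\frac{1-2p}{\sqrt{p(1-p)}}\le p^{-1/2},\qquad \mathbb E_1[\chi_{ij}^2\mid x_i,x_j]\le M+1. \tag{1}$$

We regard $Q$ as an integral operator on $L^2(\nu)$ and write $\lambda$ for its norm. For block models, $\lambda=1$ is the Kesten–Stigum threshold. The function $a(x)=\int Q(x,y)\,d\nu(y)$ measures the shift in the expected degree of a vertex labeled $x$, in null standard deviations. Put
$$\varepsilon=\sup|Q|,\qquad \rho=\max\{\sqrt n\,\varepsilon^2,\ n^{-1/2}\}.$$
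Since $\varepsilon\le M\sqrt{2p}$, we have
$$\varepsilon\le\rho,\qquad \nu(\Omega)\varepsilon^2\le\rho\le 2M^2d/\sqrt n,\qquad a^2\le\rho\sqrt n\le 2M^2d. \tag{2}$$
We state our results in terms of $\rho$, so they also cover dense graphs with a weak signal.

Let $H$ be a graph with $v$ vertices, $e$ edges and no isolated vertices. Its normalized signed count and signed density are
$$Z_H=n^{-v/2}\sum_{\phi:V(H)\hookrightarrow[n]}\ \prod_{uw\in E(H)}\chi_{\phi(u)\phi(w)},\qquad h(H)=\int\prod_{uw\in E(H)}Q(x_u,x_w)\,d\nu^{v}.$$
With $(n)_v=n(n-1)\cdots(n-v+1)$, we have $\mathbb E_0Z_H=0$, $\operatorname{Var}_0Z_H\le|\mathrm{Aut}\,H|$ and $\mathbb E_1Z_H=(n)_vn^{-v}h(H)$. For the star $S_t$ with $t$ edges and the cycle $C_k$,
$$h(S_t)=\int a^t\,d\nu,\qquad h(C_k)=\operatorname{tr}Q^k .$$
Thus $h(C_k)\ge\lambda^k$ for even $k$, and $|h(C_k)|\le\lambda^{k-4}h(C_4)$ for $k\ge4$.

**Lemma 3.1.** *With sums over isomorphism classes of graphs with at most $D$ edges,*
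$$\mathrm{Adv}_D^2=1+\sum_{H}\frac{(n)_v}{n^v}\frac{h(H)^2}{|\mathrm{Aut}\,H|}\le\exp\Big(\sum_{H\text{ connected}}\frac{h(H)^2}{|\mathrm{Aut}\,H|}\Big).$$

*Proof.* Products of distinct $\chi_{ij}$ form an orthonormal basis under $\mathbb P_0$. There are $(n)_v/|\mathrm{Aut}\,H|$ products of shape $H$, each with mean $n^{-v/2}h(H)$ under $\mathbb P_1$. This gives the equality. For the inequality, $h$ is multiplicative over components, and a graph with $m_i$ components of type $H_i$ has $\prod_i m_i!\,|\mathrm{Aut}\,H_i|^{m_i}$ automorphisms. ∎

**Lemma 3.2.** *Assume $\rho=O(1)$. Under $\mathbb P_1$ the following hold.*

*(a) $\operatorname{Var}Z_{C_4}=O(1+h(C_4))$, $\operatorname{Var}Z_{C_3}=O(1+\lambda^2)$ and $\operatorname{Var}Z_{S_1}=O(1+h(S_2))$.*

*(b) Assume $\lambda=O(1)$ and fix $t\ge2$. For measurable $A\subseteq\Omega$, let $Z^A_{S_t}$ consist of the terms of $Z_{S_t}$ whose center has its label in $A$. It has mean $(1+o(1))\int_Aa^t\,d\nu$ and variance $O(1+n^{-1/2}\int_Aa^{2t}\,d\nu)$. In particular, $\operatorname{Var}Z_{S_2}=O(1+h(S_2))$.*

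*(c) Assume $\rho\to0$ and $\lambda+h(S_2)=O(1)$. For fixed $k\ne l$, we have $\operatorname{Cov}(Z_{C_k},Z_{C_l})=o(1)$ and $\operatorname{Var}Z_{C_k}\le2k(M+1)^2+o(1)$.*

*Proof.* See Appendix A. ∎

Write
$$\Gamma=|h(S_1)|+h(S_2)+|h(C_3)|+h(C_4).$$
We will use the following consequence of Lemma 3.2.

> **(★)** If $\rho=O(1)$ and $\Gamma$ is unbounded, then along a subsequence one of $Z_{C_4},Z_{C_3},Z_{S_2},Z_{S_1}$ strongly separates.

To see this, take the first graph in that order whose density is unbounded.

## 4 A RANK-FREE BOUND ON SIGNED DENSITIES

Theorem 4.2 below is the inequality behind all of our lower bounds. We state it for a general kernel with vertex weights, since we will apply it to both $Q$ and $Q\otimes Q$.

Let $(X,m)$ be a finite measure space, and let $K$ be a bounded symmetric kernel with operator norm at most $1$ on $L^2(m)$. Set $\sigma=\max\{1,(\operatorname{tr}K^4)^{1/2}\}$. Let $H$ be a connected graph with at least two vertices. Each vertex $u$ has a **type** $j_u\in\{0,1,2\}$ and a bounded weight $f_u:X\to\mathbb R$, measured as follows:

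- for type 0, $f_u\equiv1$ and $\|f_u\|=1$;
- for type 1, $\|f_u\|$ is the $L^2(m)$ norm;
- for type 2, $\|f_u\|$ is the $L^1(m)$ norm.

We wish to bound
$$I=\int\prod_{uw\in E(H)}K(x_u,x_w)\prod_uf_u(x_u)\,dm^{v}.$$

**Lemma 4.1.** *Assume $|K|\le1$ and $\int K(x,y)^2\,dm(y)\le1$ for all $x$. Let $T$ be an independent set of type 0 vertices, each of degree at least two. Suppose $V(H)$ is ordered so that every type 0 vertex outside $T$ has both an earlier and a later neighbor. Then $|I|\le\sigma^{|T|}\prod_u\|f_u\|$.*

*Proof.* We may assume that all $\|f_u\|\le1$. Since $T$ is independent, integrating out each $\tau\in T$ replaces its edges by the factor
$$g_\tau=\int\prod_{u\sim\tau}K(x_u,y)\,dm(y).$$
We claim that for every set $E$ of neighbors of $\tau$, and all values of the remaining variables,
$$\|g_\tau\|_{L^2(x_E)}\le\sigma. \tag{3}$$
Let $\omega(y)$ be the product of $K(x_u,y)$ over the neighbors outside $E$.

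- If $E=\emptyset$, then $\omega$ has at least two factors, and $|\int\omega|\le1$ by Cauchy–Schwarz.
- If $|E|=1$, then $\omega$ has at least one factor, and $\|K\omega\|_2\le\|\omega\|_2\le1$.
- If $|E|\ge2$, let $R$ be the kernel of the operator $K^2$, so that $|R|\le1$. The squared norm is $\iint\omega(y)\omega(y')R(y,y')^{|E|}\le\iint R^2=\operatorname{tr}K^4$.

We now multiply in the factors of $I$ one at a time, maintaining a function $F$ of a set of *open* variables. To *close* a variable is to integrate it out. There are four moves.

1. For open $u$, multiply by $K(x_u,x_w)$, opening $w$ if necessary.
2. For open $u$, multiply by $K(x_u,x_w)$ and close $u$, opening $w$ if necessary.
3. For open $u$, multiply by a function of $x_u$ with $L^2$ norm at most $1$, and close $u$.
4. Multiply by $g_\tau$, close a set $E_1$ of open neighbors of $\tau$, and open the set $E_2$ of neighbors not yet open.

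The first three moves do not increase $\|F\|_2$. Move 1 uses $|K|\le1$ if $w$ is open, and the row bound otherwise. Move 2 uses Cauchy–Schwarz and the row bound if $w$ is open, and the operator norm otherwise. Move 3 is Cauchy–Schwarz. With the other variables fixed, move 4 is an operator $L^2(x_{E_1})\to L^2(x_{E_2})$ whose Hilbert–Schmidt norm is at most $\sigma$ by (3). It therefore multiplies $\|F\|_2$ by at most $\sigma$.

Initially, let $F$ be the product of $f_u$ over type 1 vertices that have a later neighbor, and of $|f_u|^{1/2}$ over type 2 vertices. Then $\|F\|_2\le1$. Every other type 1 vertex *reserves* the factor $f_u$, and every type 2 vertex reserves $\operatorname{sgn}(f_u)|f_u|^{1/2}$. Observe that each vertex outside $T$ is initially open or has an earlier neighbor. Likewise, it has a reserved factor or a later neighbor.

Process the vertices in order. When we reach $u\notin T$, it is open by the first observation. Multiply in its edges to later vertices outside $T$ using move 1, and close it as follows:

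- if $u$ has a reserved factor, close it at the very end by move 3;
- otherwise, if $u$ has a later neighbor in $T$, close it when the last such neighbor is processed;
- otherwise, use move 2 instead of move 1 for the last of its edges.

When we reach $\tau\in T$, apply move 4, closing the vertices scheduled for $\tau$.

Every factor is used once, and each variable is closed only after all factors containing it have been used. The final value is thus $I$, and move 4 was applied $|T|$ times. ∎

**Theorem 4.2.** *Let $r>0$ satisfy $\sup|K|\le r$ and $m(X)\sup|K|^2\le r$. Assume that every vertex of degree one has positive type, and that $H$ is not a triangle with all types 0. Then*
$$|I|\le\sigma^{e-v+2}\,r^{N/2}\prod_u\|f_u\|,\qquad\text{where } N=\sum_u(\deg u+j_u-2).$$

*Proof.* Replace $m$ by $rm$ and $K$ by $K/r$. The operator and $\sigma$ do not change. The integral is multiplied by $r^{v-e}$, and $\|f_u\|$ by $r^{j_u/2}$. Since $N/2=e-v+\sum_u j_u/2$, it suffices to treat $r=1$. In that case $K$ satisfies the assumptions of Lemma 4.1.

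Suppose first that $H$ is complete with all types 0, so that $v\ge4$. Apply Cauchy–Schwarz and (3) at one vertex. Because $\binom{v-1}2\ge v-1$, we get
$$|I|\le\sigma\, m(X)^{(v-1)/2}\sup|K|^{\binom{v-1}2}\le\sigma .$$

In all other cases, choose a set of *poles*:

- if $H$ has a cut vertex, take one non-cut vertex from each end block;
- if $H$ has no cut vertex and is not complete, take two nonadjacent vertices;
- if $H$ is complete, take a vertex of positive type and any other vertex.

Let $T$ be the set of type 0 poles. It is independent, and its vertices have degree at least two. In the first case they lie in distinct blocks containing cycles, so $|T|\le e-v+1$. In the other cases, either $H$ is an edge and $T=\emptyset$, or $e\ge v$ and $|T|\le2$. Hence $|T|\le e-v+2$.

For every vertex $u$, each component of $H-u$ contains a pole. Adding a new vertex adjacent to all poles therefore gives a 2-connected graph. The $st$-numbering theorem [13] states that, for any edge $st$ of a 2-connected graph, there is an ordering from $s$ to $t$ in which every other vertex has an earlier and a later neighbor. Apply it with $t$ the new vertex and $s$ a pole. Every non-pole then has an earlier and a later neighbor within $H$, and Lemma 4.1 completes the proof. ∎

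To apply the theorem, consider a connected graph $H$ that is not a star. Deleting its leaves gives a connected graph $H^\circ$ with at least two vertices, which we call its **body**. If $t_u$ leaves were attached to $u$, then
$$h(H)=\int\prod_{uw\in E(H^\circ)}Q(x_u,x_w)\prod_{u\in V(H^\circ)}a(x_u)^{t_u}\,d\nu(x_u). \tag{4}$$
We assign the types $j_u=\min\{t_u,2\}$. Every vertex of degree one in $H^\circ$ then has positive type.

**Lemma 4.3.** *Fix an even $D\ge4$. If $\rho$, $\Gamma$ and $h(S_D)$ are bounded, then so is $\mathrm{Adv}_D$.*

*Proof.* For $2\le t\le D$ we have $\int|a|^t\,d\nu\le h(S_2)+h(S_D)$. So all stars with at most $D$ edges have bounded density, as does the triangle. For every other connected graph with at most $D$ edges, apply Theorem 4.2 to (4) with $K=Q/\max\{1,\lambda\}$ and $r=\rho$. Its hypotheses hold by (2), and $\lambda^4\le h(C_4)=O(1)$. Now use Lemma 3.1. ∎

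## 5 FIVE COUNTS SUFFICE AT CONSTANT DEGREE

Section 4 bounded expectations, but a large expectation need not yield a test. It may come from labels so rare that they never appear in the sample. Theorem 5.1 below deals with this issue without any assumption on community sizes. By (2), it applies whenever $d=O(\sqrt n)$.

**Theorem 5.1.** *Assume $\rho=O(1)$ and fix an even $D\ge4$. If polynomials of degree at most $D$ strongly separate the hypotheses, then there are $H_n\in\{S_1,S_2,S_D,C_3,C_4\}$ such that $|Z_{H_n}|\to\infty$ in $\mathbb P_1$-probability. Consequently, thresholding $|Z_{H_n}|$ gives a test whose two error probabilities tend to zero.*

*Proof.* Choose $H_n$ to minimize $\mathbb E_1(1+|Z_H|)^{-1}$. It suffices to show that every subsequence has a further subsequence along which one of the five counts diverges in probability. The last assertion then follows because the counts have bounded second moments under $\mathbb P_0$.

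By (★) we may assume $\Gamma=O(1)$, and hence $\lambda=O(1)$. Define
$$A=\{x:a(x)^D\le\sqrt n\},\qquad b_n=\int_Aa^D\,d\nu,\qquad \pi_n=n\mu(A^c).$$
We show first that $Z_{S_D}$ diverges if $b_n$ or $\pi_n$ does, and then that they cannot both be bounded.

By Lemma 3.2(b), $Z_{S_D}^A$ has mean $(1+o(1))b_n\ge0$ and variance $O(1+b_n)$. It is therefore bounded below in probability, and it diverges if $b_n\to\infty$.

Next consider a vertex $i$ with $x_i\notin A$. Put $y_j=\chi_{ij}/\sqrt n$ and $Y=\sum_{j\ne i}y_j$. Given $x_i$, the $y_j$ are independent and bounded by $d^{-1/2}$, and $Y$ has mean $(1-1/n)a(x_i)$ and variance at most $M+1$. We also have $n^{1/D}\le a(x_i)^2\le2M^2d$. Bernstein's inequality gives
$$|a(x_i)|/2\le|Y|\le2|a(x_i)|$$
except with probability $2\exp(-cn^{1/D})$, for some $c=c(M)>0$. With probability $1-o(1)$, this holds for all such $i$ at once.

On this event, (1) gives $\sum_jy_j^2\le1+|Y|/\sqrt d=O(1)$, so all power sums of the $y_j$ of orders $2,\dots,D$ are bounded. By Newton's identities, the stars centered at $i$ contribute
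$$n^{-1/2}\big(Y^D+O(|Y|^{D-2})\big)\ge2^{-D-1}$$
to $Z_{S_D}$ for large $n$. The number of such vertices is binomial with mean $\pi_n$. Thus $Z_{S_D}\to\infty$ in probability if $b_n\to\infty$ or $\pi_n\to\infty$.

Suppose finally that $b_n+\pi_n=O(1)$. The event $\mathcal E$ that all labels lie in $A$ has probability bounded away from zero. Conditioning on it gives the graphon model with label law $\mu(\cdot\mid A)$. Its densities are obtained by restricting each variable to $A$ and multiplying by $\mu(A)^{-v}=1+o(1)$.

Since $\nu(A^c)=O(n^{-1/2})$ and $\varepsilon=O(n^{-1/4})$, the restriction changes $h(H)$ by at most $v\,\nu(A^c)\,n^{(v-1)/2}\varepsilon^e$. This is $O(1)$ for $S_1$, $C_3$ and $C_4$. The restriction changes $a$ by $O(n^{-1/2})$ uniformly on $A$, so the new densities of $S_2$ and $S_D$ are $O(1+h(S_2))$ and $O(1+b_n)$. By Lemma 4.3, the conditioned model has bounded advantage.

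Normalize a strongly separating $f$ so that $\mathbb E_0f=0$ and $\mathbb E_1f=1$. Both variances are then $o(1)$. Bounded advantage gives $\mathbb E_1[f\mid\mathcal E]=o(1)$. However,
$$|\mathbb E_1[f\mid\mathcal E]-1|\le\big(\operatorname{Var}_1f/\mathbb P_1(\mathcal E)\big)^{1/2}=o(1),$$
a contradiction. ∎

The maximum of the five absolute counts also diverges, so the statistic can be chosen without knowing $W$. The theorem applies at $p=1/2$ as well, provided $\sup|W-1/2|=O(n^{-1/4})$.

## 6 STARS AND CYCLES SUFFICE UP TO DEGREE $n/d^2$

In Section 5 only finitely many graphs were involved. When $D$ grows, their number is superexponential in $D$. Theorem 6.1 below shows that the gain from branching in Theorem 4.2 compensates for this until $D$ is of order $\rho^{-2}$. By (2), this is at least a constant multiple of $n/d^2$.

**Theorem 6.1.** *For $\theta\in[1/2,1)$ and $B\ge1$, there are $c,C>0$ depending only on $\theta$ and $B$ with the following property. Let $D\ge4$ be even, and assume*
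$$D\le c\rho^{-2},\qquad\lambda\le\theta,\qquad h(C_4)\le B,\qquad\sum_{t=2}^D\frac{h(S_t)^2}{t!}\le B.$$
*Then the sum of $h(H)^2/|\mathrm{Aut}\,H|$ over connected graphs with at most $D$ edges, other than stars, paths and cycles, is at most $C\rho$.*

*Proof.* We first sum over the numbers of leaves, and then count the remaining shapes. The constants $C_i$ depend only on $\theta$ and $B$.

On $(\Omega^2,\nu\otimes\nu)$ define
$$K=\theta^{-2}\,Q\otimes Q,\qquad z(x,x')=a(x)a(x'),\qquad\zeta=\sum_{t=2}^D\frac{z^t}{t!}.$$
By (2), Theorem 4.2 applies to $K$ with $r=16\rho^2$ and $\sigma\le16B$. We have $\|z\|_2=h(S_2)\le2B$.

The polynomial $\sum_{t=2}^Ds^t/t!$ and its derivative vanish at $0$. Its second derivative is an even-order Taylor polynomial of the exponential, and is therefore positive on $\mathbb R$. Hence $\zeta\ge0$, and
$$\|\zeta\|_1=\int\zeta=\sum_{t=2}^D\frac{h(S_t)^2}{t!}\le B.$$

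For a graph $H$ in the sum, let its **reduction** $H'$ be obtained by keeping only $j_u=\min\{t_u,2\}$ leaves at each body vertex $u$. Then $H'$ has the same body as $H$ and at most $D$ edges. The quantity $N$ in Theorem 4.2 equals $\sum_{u\in V(H')}(\deg u-2)_+$. It satisfies $1\le N\le2D$, because $N=0$ would make $H$ a path or a cycle. Let $H'$ have $\ell$ leaves and cycle rank $\gamma=e(H')-v(H')+1$. Summing degrees gives $N=\ell+2\gamma-2$, so
$$\ell\le N+2,\qquad\gamma\le N/2+1. \tag{5}$$

Fix $H'$. We square (4), use $|\mathrm{Aut}\,H|\ge\prod_ut_u!$, and let $t_u$ range independently over $2,\dots,D$ at each type 2 vertex. The last step only adds squares. Taking $f_u=1,z,\zeta$ for $j_u=0,1,2$ respectively, we obtain
$$\sum_{H\text{ reducing to }H'}\frac{h(H)^2}{|\mathrm{Aut}\,H|}\le\theta^{2e(H^\circ)}\int\prod_{E(H^\circ)}K\prod_uf_u\le\theta^{2e(H^\circ)}(16B)^{\gamma+1}(4\rho)^N(2B)^{\ell}.$$
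Since $e(H^\circ)=e(H')-\ell$, (5) bounds the right side by
$$(C_1\rho)^N\theta^{2e(H')}. \tag{6}$$

It remains to sum over $H'$ with a given $N$. Suppress all vertices of degree two. By (5), the resulting connected multigraph has at most $N+\ell\le4N$ vertices and at most $5N$ edges. It is determined by an unlabeled spanning tree and a multiset of at most $g=\lfloor N/2\rfloor+1$ further edges or loops. There are at most $4^{4N}$ choices of tree, and at most
$$\binom{16N^2+g}{g}\le(100N)^{N/2+1}$$
choices of multiset. For each multigraph, the sum of $\theta^{2e(H')}$ over its subdivisions is at most $(1-\theta^2)^{-5N}$.

Together with (6), this bounds the entire sum by $\sum_{N=1}^{2D}(C_2\rho\sqrt N)^N$. Choose $c$ so that $C_2\rho\sqrt{2D}\le1/2$. The sum is then at most $C_2\rho\sum_{N\ge1}\sqrt N\,2^{1-N}\le C\rho$. ∎

For an SBM whose community proportions are at least $\mu_0$, testing $Q$ on indicator functions gives $\varepsilon\le\lambda/(\mu_0\sqrt n)$. For fixed $\mu_0$, the theorem thus reaches degree linear in $n$ at every density.

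We now express the result through the contribution of stars and cycles,
$$\Sigma_D=\sum_{t=1}^D\frac{h(S_t)^2}{t!}+\sum_{k=3}^D\frac{h(C_k)^2}{2k}.$$

**Theorem 6.2.** *Let $D=D_n\ge4$ be even with $D\rho^2\to0$, which holds if $D=o(n/d^2)$. Then $\mathrm{Adv}_D=O(1)$ if and only if $\Sigma_D=O(1)$.*

*Proof.* Assume $\Sigma_D=O(1)$. By passing to subsequences, we may take $D$ constant or $D\to\infty$. The first case is Lemma 4.3. In the second, the bound $h(C_k)\ge\lambda^k$ for even $k$ and the divergence of the harmonic series force $\limsup\lambda<1$. Theorem 6.1 therefore applies for large $n$. The path with $k\ge3$ edges has density $\langle a,Q^{k-2}a\rangle$, of absolute value at most $\lambda^{k-2}h(S_2)$, so paths contribute $O(1)$. Lemma 3.1 gives $\mathrm{Adv}_D=O(1)$.

Conversely, assume $\mathrm{Adv}_D=O(1)$. For $v\le\sqrt n$ we have $(n)_v/n^v\ge1/2$, so the terms of $\Sigma_D$ with at most $\sqrt n$ vertices have bounded sum. For larger stars, (2) and $\rho\to0$ give $h(S_t)^2/t!\le n(\rho\sqrt n)^t/t!\le n2^{-t}$ for large $n$. Longer cycles occur only if $D>\sqrt n$. In that case the shorter cycles keep $\lambda$ below $1$ by a constant margin, and $|h(C_k)|\le\lambda^{k-4}h(C_4)$ bounds the tail. ∎

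When $a$ is bounded, we obtain a complete criterion for strong separation. This covers degree-regular graphons, for which $a=0$. By (2), it also covers every graphon when $d=O(1)$.

**Theorem 6.3.** *Assume $\sup|a|=O(1)$, $D\to\infty$ and $D\rho^2\to0$. With the convention $1/0=\infty$, the following are equivalent.*

1. *Polynomials of degree at most $D$ strongly separate the hypotheses.*
2. *$\Gamma+1/(1-\lambda)_+\to\infty$.*
3. *Linear combinations of $Z_{S_1}$, $Z_{S_2}$ and $Z_{C_3},\dots,Z_{C_D}$ strongly separate the hypotheses.*

*Proof.* Clearly 3 implies 1. If 2 fails, then along a subsequence $\Gamma=O(1)$ and $\limsup\lambda<1$. Since $|h(S_t)|\le(\sup|a|)^{t-2}h(S_2)$ for $t\ge2$, we get $\Sigma_\infty=O(1)$. Theorem 6.2, with $D$ rounded up to an even number, shows that 1 fails.

Assume 2. Consider the supremum of $(\mathbb E_1f)^2/(\operatorname{Var}_0f+\operatorname{Var}_1f)$ over the combinations in 3. We must show that it is unbounded along every subsequence. By (★) we may assume $\Gamma=O(1)$, so that $\lambda=O(1)$ and $\liminf\lambda\ge1$. For a fixed even $k_0$, put
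$$f=\sum_{k=4,6,\dots,k_0}\frac{Z_{C_k}}k,\qquad L=\sum_{k=4,6,\dots,k_0}\frac1k.$$
Then $\mathbb E_1f\ge L-o(1)$. By orthogonality under $\mathbb P_0$ and Lemma 3.2(c), both variances are at most $2(M+1)^2L+o(1)$. The ratio is therefore at least $L/(4(M+1)^2)-o(1)$, and $L$ can be made arbitrarily large. ∎

In this setting, structure is detectable by polynomials of degree $o(n/d^2)$ only through one of four small subgraphs, or through an eigenvalue that reaches the Kesten–Stigum threshold.

## 7 STARS AND CYCLES MAY FAIL BEYOND THESE RANGES

Sections 5 and 6 covered $d=O(\sqrt n)$ and $D=o(n/d^2)$. Proposition 7.1 below shows that both scales are optimal.

**Proposition 7.1.** *In each of the following cases there is an SBM with four communities, $W\le2p$ and $\Sigma_\infty=O(1)$, that has the stated property.*

*(a) If $d/\sqrt n\to\infty$, then $Z_{K_{2,4}}$ strongly separates the hypotheses, while the count of each fixed star or cycle has bounded second moment under $\mathbb P_1$.*

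*(b) If $d\to\infty$, $d=O(\sqrt n)$ and $Dd^2/n\to\infty$, then $\mathrm{Adv}_D\to\infty$.*

*Proof.* Take $r\in[n^{-1/2},d/\sqrt n]$, and set $\varepsilon^2=r/\sqrt n$, $\alpha=1/(4r)$ and $\beta=\sqrt n-\alpha$. There are two small communities of $\nu$-mass $\alpha/2$ each, and two large ones of mass $\beta/2$ each. Within each pair, one community has sign $+1$ and the other $-1$. Between a small and a large community, let $Q$ be $\varepsilon$ times the product of their signs. Elsewhere let $Q=0$. Since $\varepsilon^2\le p$, we have $0\le W\le2p$. Also $\beta\varepsilon^2\in[3r/4,r]$.

For connected $H$, averaging over the signs shows that $h(H)=0$ unless $H$ is bipartite with all degrees even. In that case, if its sides have sizes $v_1$ and $v_2$,
$$h(H)=\varepsilon^e(\alpha^{v_1}\beta^{v_2}+\alpha^{v_2}\beta^{v_1}). \tag{7}$$
Thus stars and odd cycles have density zero, and $h(C_{2k})\le2\cdot4^{-k}$. Hence $\Sigma_\infty=O(1)$.

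(a) Take $r=\min\{d/\sqrt n,\log n\}$. Then $h(K_{2,4})\ge\alpha^2(\beta\varepsilon^2)^4\to\infty$. It remains to show that $\operatorname{Var}_1Z_H=O(1)$ for every fixed connected $H$. In (7) we have $e\ge2\max\{v_1,v_2\}$, so every fixed graph has density at most $r^{O(1)}$.

We use the quantities $\psi_J$ of Appendix A. For a nonempty proper $J\subset V(H)$, delete the edges inside $J$, glue two copies of the result along $J$, and discard isolated vertices. Call this graph $H^*$. It retains $s\ge1$ vertices of $J$, and $\psi_J^2=n^{-s/2}h(H^*)=o(1)$. Since $\psi_{V(H)}=1$, Lemma A.1 gives the variance bound.

(b) Take $r=d/\sqrt n$ and $s=\lfloor\min\{D/4,n/6\}\rfloor$. Then $s\to\infty$ and $sr^2\to\infty$. For large $s$ there are at least $(c_0s)^{2s}$ labeled simple 4-regular graphs on $s$ vertices, with $c_0>0$ absolute [5]. Subdividing each edge once gives a graph with $3s$ vertices and $4s\le D$ edges. By (7), applied to each component, its density is at least $\alpha^s(\beta\varepsilon^2)^{2s}\ge(r/8)^s$. At least $(n)_{3s}(c_0s)^{2s}/s!$ edge sets on $[n]$ have this form. Hence, for an absolute $c_1>0$,
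$$\mathrm{Adv}_D^2\ge\frac{(n)_{3s}}{n^{3s}}\cdot\frac{(c_0s)^{2s}}{s!}\Big(\frac r8\Big)^{2s}\ge(c_1sr^2)^s\to\infty. \qquad ∎$$

Part (a) includes $p=1/2$, so Conjecture 1 of [4] does not hold at the density for which it was posed.

## 8 CONCLUSIONS

We determined when stars and cycles are optimal for testing a bounded graphon against an Erdős–Rényi graph. At constant polynomial degree, five signed counts suffice up to average degree $\sqrt n$. At growing degree, stars and cycles govern the advantage up to $n/d^2$. Both scales are sharp, and the positive results come from one inequality that is independent of the rank of the model.

Two limitations remain. When both $D$ and $\sup|a|$ are unbounded, we characterize bounded advantage but not strong separation, and Proposition 7.1(b) is likewise a statement about advantage. In addition, the assumption $W\le Mp$ excludes models such as sparse geometric graphs with a hard threshold. Finding a complete list of tests for those models is left open.

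## Appendix A: Proof of Lemma 3.2

All moments in this appendix are under $\mathbb P_1$. For nonempty $J\subseteq V(H)$, define
$$\Psi_J(x_J)=\int\prod_{uw\in E(H),\ \{u,w\}\not\subseteq J}Q(x_u,x_w)\,d\nu^{V(H)\setminus J},\qquad\psi_J=\|\Psi_J\|_{L^2(\mu^J)}.$$
Note that the integral uses $\nu$, while the norm uses $\mu$.

**Lemma A.1.** *For fixed graphs $H$ and $H'$, consider the pairs of embeddings whose images intersect in a set with nonempty preimages $J$ and $J'$. These pairs contribute $O(\psi_J\psi_{J'})$ to $\operatorname{Cov}(Z_H,Z_{H'})$. In particular, $\operatorname{Var}Z_H=O(\sum_J\psi_J^2)$. The same holds if an indicator of one vertex's label is included in both the count and $\Psi_J$.*

*Proof.* Embeddings with disjoint images give independent products. Suppose the images share $s\ge1$ vertices, and condition on the labels and edges within that set. The two products are then independent. The first has conditional mean $n^{-(v-s)/2}\Psi_J$ times the product of $\chi$ over the edges inside $J$. By (1), this has $L^2$ norm $O(n^{-(v-s)/2}\psi_J)$, and the same holds for the second. Apply Cauchy–Schwarz, sum over the $O(n^{v+v'-s})$ pairs, and multiply by $n^{-(v+v')/2}$. ∎

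*Part (a).* Each row of $Q$ has squared $L^2(\nu)$ norm at most $\rho$. So for $j\ge2$, the kernel of the operator $Q^j$ is bounded by $\rho\lambda^{j-2}$. For a cycle and a proper subset $J$, the function $\Psi_J$ is a nonempty product of such kernels. This gives $\psi_J=O(1+\lambda)$ for $C_3$ and $\psi_J=O(1+\lambda^2)$ for $C_4$, and we have $\lambda^4\le h(C_4)$. For an edge, $\psi_J^2$ is either $1$ or $n^{-1/2}h(S_2)$.

*Part (b).* The mean is immediate. Suppose $J$ contains $b$ leaves. If it also contains the center, then $\Psi_J=1_Aa^{t-b}$. Otherwise, fix all but one of the leaf variables. Then $\Psi_J$ is $Q$ applied to a function bounded by $\varepsilon^{b-1}1_A|a|^{t-b}$. Since $\mu$ and $\nu$ are proportional, $\psi_J\le\lambda\varepsilon^{b-1}\|1_Aa^{t-b}\|_{L^2(\mu)}$. In both cases $\psi_J^2=O(1+\int_Aa^{2t}\,d\mu)$, as required. For $S_2$, use $a^4\le\rho\sqrt n\,a^2$.

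*Part (c).* The kernel bound in part (a) gives $\psi_J=o(1)$ whenever $J$ is proper. So only pairs with the same image matter, and these require $k=l$. Pairs with the same image but different edge sets contribute $O(\varepsilon)=o(1)$, because some edge appears exactly once.

Pairs with the same edge set contribute at most $2k\operatorname{tr}U^k$, where $U=1+\kappa Q$ acts on $L^2(\mu)$. By (1), $0\le U\le M+1$. Writing $\Lambda$ for the norm of $U$, we have $\operatorname{tr}U^k\le(M+1)^2\Lambda^{k-2}$. It remains to show that $\Lambda\le1+o(1)$.

Suppose $\Lambda>1$, and let $\varphi$ be a unit eigenfunction whose eigenvalue has absolute value $\Lambda$. Then $|\varphi|\le M+1$. Using $U\ge0$, the inequality $2|\varphi(x)\varphi(y)|\le\varphi(x)^2+\varphi(y)^2$, and $\kappa\le\sqrt n$, we get
$$\Lambda\le\int\varphi^2\Big(1+\frac{\kappa a}{\sqrt n}\Big)d\mu\le1+(M+1)\,n^{-1/4}h(S_2)^{1/2}=1+o(1). \qquad ∎$$
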